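# The Optimal Regret of Population-Based Bandits Under Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Population-based methods tune hyperparameters online by training $B$ agents side by side. Parker-Holder, Nguyen and Roberts model this as a batch bandit problem whose reward is a Gaussian process drifting at rate $\omega$. Their guarantee for the best agent is never smaller than order $\omega^{1/6}$ per round, and the strongest later bound is $\tilde O(\omega^{1/4})$. We determine the optimal rate. For the squared exponential kernel and other smooth kernels, and for every $B\ge2$, it is
$$\Theta\Big(B^{-2/d}\big(\omega+\sqrt{\omega/B}\big)\Big)$$
per round in dimension $d$, with no logarithmic factors. For every Matérn kernel with $\nu>2$ we find the optimal exponents of $\omega$ and $B$ in every dimension. The upper bounds come from a new selection rule, in which half of the population learns the reward and the other half covers the places where its maximizer may be.

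## 1 Introduction

The best hyperparameters of a learning algorithm often change during training. Population Based Training [1] follows them by running several agents at once and periodically reassigning their configurations. Population-Based Bandits (PB2, [2]) gave this idea a regret analysis, using the time-varying Gaussian process (GP) of [3]. The main theorem of [2] bounds the regret of the best of $B$ agents over $T$ rounds, with high probability, by
$$\sqrt{C_1T\beta_T\Big(\frac{T}{\tilde NB}+1\Big)\Big(\gamma_{\tilde NB}+[\tilde NB]^3\omega\Big)}+2. \tag{1}$$
Here $\beta_T$ is logarithmic, $\gamma$ is the maximum information gain, and $\tilde N$ is a free block length.

This leaves open how much a population actually helps. For every $\tilde N$, the bound (1) is at least of order $T\omega^{1/6}$. (The last line of its proof in [2] carries a further factor $B^{-1/2}$.) The best later dependence on the drift that we know of is $\tilde O(T\omega^{1/4})$, for the squared exponential (SE) kernel, and it needs only one agent [4]. The lower bound of [3] is $\Omega(T\omega)$, again for one agent.

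We prove matching upper and lower bounds for every population size $B\ge2$. Three effects determine the answer:

- A population can track the gradient of a smooth reward with squared error $\omega+\sqrt{\omega/B}$.
- The expected loss from optimizing an estimate is quadratic in its error, whereas confidence-bound analyses charge the error linearly.
- Spreading agents over the plausible maximizers gains a further factor $B^{-2/d}$.

For rougher kernels there is an additional cost, because the maximizer moves away before the fine structure around it can be learned. We determine its exponent as well.

## 2 Problem Statement

Let $\mathcal D\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $g,g_1,g_2,\dots$ be independent draws from $GP(0,k)$. As in [2, 3], for a known $\omega\in(0,1]$,
$$f_1=g_1,\qquad f_{t+1}=\sqrt{1-\omega}\,f_t+\sqrt\omega\,g_{t+1}.$$
In round $t$, an algorithm uses the earlier data and its own randomness to choose $x_{t,1},\dots,x_{t,B}\in\mathcal D$. It observes $y_{t,b}=f_t(x_{t,b})+\epsilon_{t,b}$, where the noise is independent $\mathcal N(0,\sigma^2)$ and $\sigma>0$. The regret is the one in the main theorem of [2]:
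$$r_t=\max_{\mathcal D}f_t-\max_{b\le B}f_t(x_{t,b}),\qquad R_{TB}=\sum_{t=1}^Tr_t .$$

We make three assumptions on the kernel.

- **(A1)** Almost surely, $g$ lies in the Hölder space $C^{\nu'}(\mathcal D)$, for a non-integer $\nu'>2$.
- **(A2)** $\mathbb E(g(x)-g(y))^2\ge c|x-y|^2$ on $\mathcal D$. In particular, $\operatorname{Cov}\nabla g(x)\ge cI$.
- **(A3)** With positive probability, $\max_{\mathcal D}g>\max_{\partial\mathcal D}g$.

The SE kernel satisfies (A1) for every $\nu'$, and the Matérn kernel with $\nu>2$ satisfies it for $\nu'<\nu$. Both have positive spectral densities. This gives (A2), and also full support in $C(\mathcal D)$, hence (A3).

Constants $c,C>0$ may depend on $\mathcal D,k,\sigma$, but never on $T,B,\omega$. We write $|A|$ for volume, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|\cdot\|_\infty$ for the supremum over $\mathcal D$, and $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space (RKHS). Ties are broken measurably. Finally, set
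$$[F]_h=\max_{|a|\le2}h^{|a|}\|\partial^aF\|_\infty,\qquad S_u(F)=\{x\in\mathcal D:F(y)\le F(x)+u|y-x|\ \ \forall y\in\mathcal D\}.$$

## 3 Explore-and-Hedge

We divide the population into $B_0=\lfloor B/2\rfloor$ *explorers* and $B_1=\lceil B/2\rceil$ *hedgers*. Only the explorers' observations are used.

### 3.1 Tracking and Covering a Moving Maximizer

**A multiscale surrogate.** Fine features of $f_t$ are small, so they change little in absolute terms and should be averaged over longer windows than coarse ones. We therefore estimate each scale separately.

Fix a smooth probability density $\pi$ supported in the interior of $\mathcal D$. Let $(p_i)$ be an $L^2(\pi)$-orthonormal basis of the polynomials of degree at most $\lceil\nu'\rceil$. For $0<h\le1$, put
$$P_h(x,y)=h^{-d}\pi(z)\sum_ip_i(x)p_i(z),\qquad z=\frac{y-(1-h)x}{h}.$$
Given scales $1=h_0>h_1>\cdots$, let $Q_j=P_{h_j}-P_{h_{j-1}}$, with $P_{h_{-1}}=0$. We use the same symbols for the associated integral operators.

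In round $s$, the explorers sample independently from a density $q_s$. Given windows $\tau_j$ and sets $A_{s,j}\subset\mathcal D$, we estimate $Q_jf_t$ by
$$\hat Q_{t,j}(x)=\frac1{B_0\tau_j}\sum_{s=t-\tau_j}^{t-1}\sum_{b\le B_0}\frac{\mathbf 1\{x_{s,b}\in A_{s,j}\}}{q_s(x_{s,b})}\,Q_j(x,x_{s,b})\,y_{s,b}. \tag{2}$$
Both $q_s$ and $A_{s,j}$ are determined by the data from before round $s$.

**Placing the hedgers.** The routine $\mathrm{Hedge}(\hat f,\mathcal K,u,m)$ takes an estimate $\hat f$, a compact set $\mathcal K$ of diameter $\Delta$, an error level $u>0$ and $m\ge1$ agents. It picks a $C\Delta m^{-1/d}$-net $z_1,\dots,z_m$ of the ball of radius $2\Delta$ around a point of $\mathcal K$, and returns
$$x_b\in\arg\max_{x\in\mathcal K}\Big(\hat f(x)-\frac{2u}\Delta|x-z_b|^2\Big),\qquad b\le m.$$
If $\Delta=0$, it returns the only point of $\mathcal K$.

### 3.2 Algorithm and Convergence Guarantee

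Suppose first that $\nu'>4+d/2$, and fix $\mu\in(2+d/2,\nu'-2)$.

> **Algorithm 1 (Explore-and-Hedge).** In round $t$:
>
> 1. **Explore.** Draw the explorers uniformly from $\mathcal D$, and take $A_{t,j}=\mathcal D$.
> 2. **Estimate.** If $t=1$, put $\hat f_1=0$ and $\eta_1=1$. Otherwise put $L_t=\min(t-1,\lceil1/\omega\rceil)$, $n_t=BL_t$ and $\eta_t^2=\omega+n_t^{-1/2}$. With $h_j=2^{-j}$, $\phi_j=n_t^{-1/2}h_j^{-2\mu}$ and $\tau_j=\lceil\phi_jL_t\rceil$, let $\hat f_t=\sum_{j:\phi_j\le1}\hat Q_{t,j}$.
> 3. **Hedge.** Put one hedger at a maximizer of $\hat f_t$. For $l\ge1$, let $u_l=2^l\eta_t$ and $m_l=\lfloor2^{-l}(B_1-1)\rfloor$. Whenever $m_l\ge1$, run $\mathrm{Hedge}(\hat f_t,S_{u_l}(\hat f_t),u_l,m_l)$. Place any remaining hedgers arbitrarily.

**Theorem 1.** *Assume (A1)–(A3) with $\nu'>4+d/2$, as holds for the SE kernel. Let $B\ge2$, $\omega\in(0,1]$ and $r^\star=B^{-2/d}(\omega+\sqrt{\omega/B})$.*

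*(i) For every $T$, Algorithm 1 satisfies*
$$\mathbb ER_{TB}\le CB^{-2/d}\Big(1+\sqrt{T/B}+T\omega+T\sqrt{\omega/B}\Big).$$

*(ii) For $T\ge1/\omega$ and $\delta\in(0,1)$, it satisfies $R_{TB}\le CTr^\star\log^8(eT/\delta)$ with probability at least $1-\delta$.*

*(iii) Every algorithm has $\mathbb Er_t\ge cr^\star$ in every round.*

*Hence the optimal expected regret is $\Theta(Tr^\star)$ for all $T\ge1/\omega$.*

The optimal regret thus falls like $B^{-1/2-2/d}$ until $B$ reaches $1/\omega$, and like $B^{-2/d}$ afterwards. Two agents already achieve $\sqrt\omega$ per round.

For rougher kernels, we let the explorers concentrate near the critical points of $f_t$. This is Algorithm 2, given in Section A.4.

**Theorem 2.** *Let $k$ be a Matérn kernel with $\nu>2$, and put*
$$\alpha=\min\Big\{\frac12,\ \frac{2\nu-2}{2\nu+\min(d,2)}\Big\},\qquad r^\star_\nu=B^{-2/d}\big(\omega+(\omega/B)^\alpha\big).$$
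*For each $\theta>0$ there are $c_\theta,C_\theta>0$ such that the following hold for all $B\ge2$ and $\omega\in(0,1]$.*

*(i) Algorithm 2, with its parameter $J$ chosen according to $\theta$, has $\mathbb Er_t\le C_\theta(B/\omega)^\theta r^\star_\nu$ for all $t\ge C_\theta/\omega$.*

*(ii) Every algorithm has $\mathbb Er_t\ge c_\theta(B/\omega)^{-\theta}r^\star_\nu$ in every round.*

For $\nu=5/2$, the drift exponent is $3/7$ in every dimension $d\ge2$. The exponent in [4] is $5/(20+3d)$.

**Remark.** The model and the regret are those of [2], but the upper bounds concern our selection rule and not the PB2 acquisition function. Like (1), they concern the best agent in each round, and explorers may individually do badly. Our assumptions are stronger than the derivative tail condition of [2], although they cover the SE and Matérn kernels for which that condition is usually verified. We do not study computational cost or the dependence of the constants on $d$.

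## 4 Related Work

**Population-based bandits.** PB2 [2] has been extended to mixed inputs [5] and to trust regions [6], with guarantees that also rest on information gain. Reserving part of a batch for pure exploration is due to Contal et al. [7]. Recent bounds for parallel GP bandits [8] treat a fixed objective.

**Time-varying GP bandits.** Mandl and Kekkonen [4] sharpened the analysis of [3]. They obtain $\tilde O(\omega^{1/4})$ per round for the SE kernel and $\tilde O(\omega^{2\nu/(8\nu+3d)})$ for Matérn kernels. Bardou and Thiran [9] prove linear regret for many temporal kernels by bounding a posterior variance from below, which is also the first step of our lower bounds. Slivkins and Upfal [10] study steady-state regret for finitely many drifting arms.

**Geometry near the maximizer.** For a fixed objective, Scarlett [11] and Iwazaki [12] exploit quadratic growth around the maximizer. Zheng [13] bounds the expected number of near-optimal cells, and reports a related result of Ota on the diameter of near-optimal sets. Our Lemmas 3 and 8 are estimates of this kind, adapted to errors in the gradient.

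**Borrowed techniques.** Lemma 3 uses convexity of the maximum in one Gaussian coordinate, as in Kim and Pollard [14], and resembles the stability analysis of perturbed leaders [15]. The Hedge routine adapts the polytope approximations of Dudley [16] and of Bronshtein and Ivanov [17]. The operators $P_h$ are local polynomial smoothers. We also use discrete forms of the Kac–Rice and Tanaka formulas.

## 5 Conclusion

We determined the optimal regret in the model behind PB2, up to constants for smooth kernels and at the level of exponents for Matérn kernels with $\nu>2$. We have not removed the factors $(B/\omega)^{\pm\theta}$ for $2<\nu\le4+d/2$, and we have not treated $\nu\le2$ or unknown $\omega$. The paper contains no experiments, so the practical value of hedging remains to be tested.

# Appendix

## A Theoretical Results

### A.1 Auxiliary Lemmas

We use four standard facts.

**(F1)** By Fernique's theorem, $\|g\|_{C^{\nu'}}$ has a Gaussian tail. Also, $f_t-f_s$ has the law of $ag$ for a number $a\le\sqrt{2\omega|t-s|}$.

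**(F2)** If $\|\psi\|_k=1$, then $g=\tilde g+\xi\psi$, where $\xi$ is a standard normal linear functional of $g$ independent of $\tilde g$. For any $m$ functions $\psi_i$ of unit norm, $g$ has the law of $\tilde g+m^{-1/2}\sum_i\xi_i\psi_i$, with standard normal $\xi_i$ and all terms independent. This holds because $k-m^{-1}\sum_i\psi_i\otimes\psi_i$ is positive semidefinite.

**(F3)** The Matérn RKHS is the Sobolev space $H^{\nu+d/2}$. It contains every smooth function on $\mathcal D$. A fixed smooth bump rescaled to width $h\le1$ has norm at most $Ch^{-\nu}$.

**(F4)** For martingale differences $Y_i$ and $p\ge2$, Rosenthal's inequality [18] gives
$$\Big\|\sum Y_i\Big\|_p\le Cp\Big(\Big\|\big(\textstyle\sum\mathbb E[Y_i^2\mid\mathcal F_{i-1}]\big)^{1/2}\Big\|_p+\big(\sum\mathbb E|Y_i|^p\big)^{1/p}\Big).$$

The first lemma bounds how far a perturbation of slope $u$ can move the maximizer. Define
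$$\rho_u(f)=\sup\{|x-x^*|:\ x^*\in\arg\max f,\ x\in\mathcal D,\ f(x^*)-f(x)\le u|x-x^*|\}.$$

**Lemma 3 (stability).** *Let $(f,e)$ be jointly centered Gaussian in $C^2(\mathcal D)$, with $f\sim GP(0,k)$. For all $u>0$,*
$$\mathbb E\rho_u(f)\le Cu,\qquad \mathbb E\big(\rho_u(f)[e]_1^5\big)\le Cu\,\mathbb E[e]_1^5 .$$

*Proof.* Let $(\psi_i)$ be an orthonormal basis of the RKHS. By Dini's theorem, the series $\sum_i|\nabla\psi_i(x)|^2=\mathbb E|\nabla g(x)|^2$ converges uniformly. By (A2) and convexity of $\mathcal D$, there are therefore $i_0$ and $C_0$ with
$$|x-y|\le C_0\max_{i\le i_0}|\psi_i(x)-\psi_i(y)|.$$
The function $F_i(a)=\max(f+a\psi_i)$ is convex. Its right derivative $X_i(a;f)$ is nondecreasing and equals the value of $\psi_i$ at a maximizer of $f+a\psi_i$. Put $a_0=2C_0u$ and
$$H_i(f)=\big(F_i(a_0)+F_i(-a_0)-2F_i(0)\big)/u\ \ge0 .$$

Take $x,x^*$ as in the definition of $\rho_u$, and choose $i\le i_0$ with $|\psi_i(x)-\psi_i(x^*)|\ge|x-x^*|/C_0$. Bound $F_i(a_0)$ from below at the point with the larger $\psi_i$, and $F_i(-a_0)$ at the other. This gives $uH_i\ge-u|x-x^*|+2u|x-x^*|$. Together with convexity,
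$$\rho_u(f)\le\sum_{i\le i_0}H_i(f),\qquad H_i(f)\le2C_0\big(X_i(a_0;f)-X_i(-a_0;f)\big). \tag{3}$$

Fix $i$. Write $f=\tilde f+\xi\psi_i$ and $e=\tilde e+\xi\chi$, where $\chi=\mathbb E(\xi e)$. Then $\xi$ is independent of $(\tilde f,\tilde e)$. With $X=X_i(\cdot\,;\tilde f)$,
$$\int_{\mathbb R}\big(X(a+a_0)-X(a-a_0)\big)\,da\le4a_0\|\psi_i\|_\infty .$$
The density of $\xi$ is bounded, so the first claim follows. Likewise,
$$\mathbb E\big(H_i[e]_1^5\mid\tilde f,\tilde e\big)\le Cu\sup_a\ \exp(-a^2/2)\big([\tilde e]_1+|a|[\chi]_1\big)^5 .$$
Both $[\chi]_1$ and $\|[\tilde e]_1\|_5$ are at most $C\|[e]_1\|_5$, which proves the second claim. ∎

**Lemma 4 (hedging).** *Let $f=\hat f+e$, let $\mathcal K$ have diameter $\Delta$, and let $x^*\in\mathcal K$. Suppose that $|\nabla e(x^*)|\le u$ and*
$$e(x)-e(x^*)-\langle\nabla e(x^*),x-x^*\rangle\ge-(u/\Delta)|x-x^*|^2\qquad(x\in\mathcal K).$$
*Then the output of $\mathrm{Hedge}(\hat f,\mathcal K,u,m)$ satisfies $f(x^*)-\max_bf(x_b)\le Cu\Delta m^{-2/d}$.*

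*Proof.* The case $\Delta=0$ is trivial. Put $\gamma=u/\Delta$ and $z^*=x^*+\nabla e(x^*)/(4\gamma)$. Since $|z^*-x^*|\le\Delta/4$, some $z_b$ is within $C\Delta m^{-1/d}$ of $z^*$. With $y=x_b-x^*$, the optimality of $x_b$ gives
$$\hat f(x_b)-\hat f(x^*)\ge2\gamma|y|^2+4\gamma\langle x^*-z_b,y\rangle.$$
Adding the inequality for $e$ yields
$$f(x_b)-f(x^*)\ge\gamma|y|^2+4\gamma\langle z^*-z_b,y\rangle\ge-4\gamma|z^*-z_b|^2 .\qquad∎$$

We turn to estimation. For $x\in\mathcal D$, the function $P_h(x,\cdot)$ is supported in $(1-h)x+h\mathcal D\subset\mathcal D$, and $|\partial_x^aP_h|\le Ch^{-d-|a|}$. The operator $P_h$ fixes polynomials of degree at most $\lceil\nu'\rceil$. Subtracting a Taylor polynomial at the point of evaluation therefore gives
$$[F-P_hF]_h\le Ch^{\nu'}\|F\|_{C^{\nu'}} . \tag{4}$$
Define
$$\bar Q_{t,j}(x)=\frac1{\tau_j}\sum_{s=t-\tau_j}^{t-1}\int_{A_{s,j}}Q_j(x,y)f_s(y)\,dy.$$

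**Lemma 5 (sampling error).** *Suppose that $q_s\ge1/V$ on $A_{s,j}$ throughout the window, for a deterministic $V$. Put $\zeta=V/(B_0\tau_jh_j^d)$. For $p\ge2d$,*
$$\big\|[\hat Q_{t,j}-\bar Q_{t,j}]_{h_j}\big\|_p\le Cp^{3/2}h_j^{-d/p}(\sqrt\zeta+\zeta).$$

*Proof.* Write $h=h_j$ and $F=\hat Q_{t,j}-\bar Q_{t,j}$. Reveal all the functions $f_s$ first, and then the explorers' data one at a time. For $|a|\le3$, the quantity $h^{|a|}\partial^aF(x)$ is an average of $B_0\tau_j$ martingale differences. Their conditional variances are at most $CVh^{-d}(1+\|f_s\|_\infty^2)$, and their $p$th moments are at most $(C\sqrt p)^p(Vh^{-d})^{p-1}$. By (F1) and (F4),
$$\|h^{|a|}\partial^aF(x)\|_p\le Cp^{3/2}(\zeta^{1/2}+\zeta^{1-1/p}).$$
Morrey's inequality on the sets $(1-h)x+h\mathcal D$ gives
$$[F]_h^p\le C^ph^{-d}\sum_{|a|\le3}\int_{\mathcal D}|h^{|a|}\partial^aF|^p.$$
Taking expectations completes the proof. ∎

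### A.2 Convergence Analysis for Smooth Kernels

**Lemma 6.** *In Algorithm 1, the error $e_t=f_t-\hat f_t$ satisfies $\|[e_t]_1\|_p\le Cp^{3/2}\eta_t$ for all $p\ge1$.*

*Proof.* The case $t=1$ is (F1). For $t\ge2$, it suffices to treat $p\ge p_1$, where $p_1\ge2d$ is fixed with $d/p_1<\mu-2-d/2$. Let $K$ be the last level used. Then
$$e_t=(f_t-P_{h_K}f_t)+\sum_{j\le K}(Q_jf_t-\bar Q_{t,j})+\sum_{j\le K}(\bar Q_{t,j}-\hat Q_{t,j}).$$
We bound the $L^p$ norm of $[\cdot]_1$ for each term, using $[\cdot]_1\le h^{-2}[\cdot]_h$.

By (4) and $\phi_{K+1}>1$, the first term contributes at most $C\sqrt p\,h_K^{\mu}\le C\sqrt p\,n_t^{-1/4}$.

Since $\omega\tau_j\le\omega+2\phi_j$, (F1) and (4) bound the $j$th term of the first sum by
$$C\sqrt p\,h_j^{\nu'-2}\big(\sqrt\omega+n_t^{-1/4}h_j^{-\mu}\big).$$

In Lemma 5 we have $\zeta\le Cn_t^{-1/2}h_j^{2\mu-d}\le C$. So the $j$th term of the second sum contributes at most
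$$Cp^{3/2}n_t^{-1/4}h_j^{\mu-2-d/2-d/p}.$$
Both series converge geometrically. ∎

**Proof of Theorem 1(i).** Let $Z_t=\max(1,C[e_t]_1/\eta_t)$, with $C$ large enough that $|\nabla e_t|\le Z_t\eta_t$ and $\|\nabla^2e_t\|\le Z_t\eta_t/\operatorname{diam}\mathcal D$ everywhere. Let $l\ge1$ be the least integer with $2^l\ge Z_t$, so that $2^l\le2Z_t$.

The set $S_{u_l}(\hat f_t)$ contains the maximizers of $f_t$ and of $\hat f_t$. Let $x^*$ maximize $f_t$. Each point $x$ of the set satisfies $f_t(x^*)-f_t(x)\le2u_l|x-x^*|$. Hence the set has diameter at most $2\rho_{2u_l}(f_t)$, and the first hedger loses at most $2u_l\rho_{2u_l}(f_t)$.

If $m_l\ge1$, Lemma 4 applies too. Since $\max(1,m_l)\ge c2^{-l}B$, in either case
$$r_t\le CB^{-2/d}\,8^l\,\eta_t\,\rho_{2^{l+1}\eta_t}(f_t). \tag{5}$$

The explorers' locations are independent of the rewards and the noise. Given these locations, $(f_t,e_t)$ is centered Gaussian. Lemmas 3 and 6 therefore give $\mathbb E(\rho_u(f_t)Z_t^5)\le Cu$ for every fixed $u$. The indicator that the index in (5) equals $l$ is at most $(2Z_t/2^l)^5$. Thus
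$$\mathbb Er_t\le CB^{-2/d}\eta_t^2\sum_{l\ge1}8^l\,2^{-5l}\,2^l\le CB^{-2/d}\eta_t^2 .$$
For $t\ge2$ we have $\eta_t^2\le\omega+\sqrt{\omega/B}+(B(t-1))^{-1/2}$. Summing over $t$ proves (i). ∎

**Lemma 7.** *Fix $u\ge\sqrt\omega$ and $L$ consecutive rounds. With probability at least $1-\delta$, the sum over these rounds satisfies*
$$\sum_t\rho_u(f_t)\le Cu\big(L+\sqrt{L/\omega}\big)\sqrt{\log(e/\delta)} .$$

*Proof.* By (3), it suffices to treat one $H_i$. Let $\Phi(f)=\mathbb E_\xi\max(f+u\xi\psi_i)$ with $\xi$ standard normal. This functional is convex and 1-Lipschitz in the supremum norm. Put $u'=\sqrt{u^2+\omega}$, so that $u'-u\ge\omega/(3u)$. Applying (F2) to $g_{t+1}$, and then Jensen's inequality, gives
$$\mathbb E(\Phi(f_{t+1})\mid f_t)\ge\mathbb E_\xi\max(f_t+u'\xi\psi_i)-\omega\|f_t\|_\infty .$$
For $f=f_t$, the function $(F_i(a)+F_i(-a))/2$ is even and convex. Its slope is at least $H_i(f_t)/(4C_0)$ for $a\ge2C_0u$. The event $|\xi|\ge2C_0$ therefore yields
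$$\mathbb E(\Phi(f_{t+1})\mid f_t)-\Phi(f_t)\ge c(\omega/u)H_i(f_t)-\omega\|f_t\|_\infty .$$
Summing over $t_0\le t<t_0+L$, we get
$$\frac{c\omega}u\sum_tH_i(f_t)\le\|f_{t_0+L}-f_{t_0}\|_\infty+\omega\sum_t\|f_t\|_\infty-\sum_t\big(\Phi(f_{t+1})-\mathbb E(\Phi(f_{t+1})\mid f_t)\big).$$
By (F1), the first two terms have sub-Gaussian norms at most $C\sqrt{\omega L}$ and $C\omega L$. By Gaussian concentration, the martingale differences in the last sum are conditionally sub-Gaussian with variance proxy $C\omega$. That sum therefore has sub-Gaussian norm at most $C\sqrt{\omega L}$. ∎

**Proof of Theorem 1(ii).** By Lemma 6, with probability at least $1-\delta/2$ we have $Z_t\le\bar Z=C\log^{3/2}(eT/\delta)$ for all $t\le T$. By (5), round 1 then costs at most $C\bar Z^3B^{-2/d}\le C\bar Z^3Tr^\star$.

For $L=2,4,8,\ldots\le T$, apply Lemma 7 to the rounds in $[L,2L)$, with $u=4\bar Z\eta_L$ and failure probability $\delta/(2T)$. By (5), this block costs at most
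$$CB^{-2/d}\bar Z^4\eta_L^2\big(L+\sqrt{L/\omega}\big)\sqrt{\log(eT/\delta)} .$$
The factor $\eta_L^2(L+\sqrt{L/\omega})$ is at most $CL(\omega+\sqrt{\omega/B})$ if $L\ge1/\omega$, and at most $C(1+(B\omega)^{-1/2})$ otherwise. Both are at most $CT(\omega+\sqrt{\omega/B})$. There are at most $\log_2T$ blocks, which proves (ii). ∎

### A.3 Lower Bounds

This section needs only $\nu'>2$. Fix an algorithm and a round $t$. Let $\mathcal H$ consist of the earlier data and the algorithm's randomness. Given $\mathcal H$, the rewards are Gaussian, with the same covariance as if the query points had been fixed in advance.

**From gradient uncertainty to regret.** By (A1) and (A3), there are $M,c_0$ for which the following event $\mathcal E$ has probability $p_0>0$: the Hessian of $f_t$ has norm at most $M$ on $\mathcal D$, and all points within $c_0$ of $\partial\mathcal D$ are suboptimal by at least $c_0$.

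Let $\vartheta$ be below a small constant. On $\mathcal E$, every $x$ with $|\nabla f_t(x)|>\vartheta$ is suboptimal by at least $\vartheta^2/(2M)$. Away from the boundary, this follows from a gradient step of length $\vartheta/M$.

For $v\le1$, call $x$ *$v$-uncertain* if $\operatorname{Cov}(\nabla f_t(x)\mid\mathcal H)\ge vI$. Put $\vartheta=c_1\sqrt v\,B^{-1/d}$ with $c_1$ small. The Gaussian density bound gives
$$\mathbb P\big(\text{some }v\text{-uncertain }x_{t,b}\text{ has }|\nabla f_t(x_{t,b})|\le\vartheta\big)\le CB(\vartheta/\sqrt v)^d\le p_0/4 . \tag{6}$$

**A variance bound.** Take $\gamma\in[\omega,1]$, a function $\psi$ in the RKHS, and $a_s=(1-\gamma)^{(t-s)/2}$, with $a_t=1$. The squared Cameron–Martin norm of the sequence $(a_s\psi)_{s\le t}$ is
$$\|\psi\|_k^2\Big(a_1^2+\frac1\omega\sum_{s<t}(a_{s+1}-\sqrt{1-\omega}\,a_s)^2\Big)\le\frac{2\gamma}\omega\|\psi\|_k^2 ,$$
because $0\le a_{s+1}-\sqrt{1-\omega}\,a_s\le\gamma a_{s+1}$ and $\sum_sa_s^2\le1/\gamma$.

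Let $z$ be a unit vector. The posterior variance of $\partial_zf_t(x)$ is the least mean squared error of a linear predictor $\sum c_{s,b}y_{s,b}$, with the design held fixed. That error is at least
$$\frac{\big(\partial_z\psi(x)-\sum c_{s,b}a_s\psi(x_{s,b})\big)^2}{(2\gamma/\omega)\|\psi\|_k^2}+\sigma^2\sum c_{s,b}^2 .$$
The Cauchy–Schwarz inequality now gives
$$\operatorname{Var}(\partial_zf_t(x)\mid\mathcal H)\ge\frac{(\partial_z\psi(x))^2}{(2\gamma/\omega)\|\psi\|_k^2+\sigma^{-2}\sum_{s<t}\sum_b(1-\gamma)^{t-s}\psi(x_{s,b})^2}. \tag{7}$$

**Proof of Theorem 1(iii).** Take $\psi=\mathbb E(\partial_zg(x)\,g)$. Then $\partial_z\psi(x)=\|\psi\|_k^2\in[c,C]$ and $\|\psi\|_\infty\le C$. So (7) is at least
$$\frac{c}{\gamma/\omega+B(1-\gamma)/\gamma}.$$
With $\gamma=\min(1,\sqrt{\omega B})$, every point is $v$-uncertain for $v=c(\omega+\sqrt{\omega/B})$. By (6), $r_t\ge cvB^{-2/d}$ with probability at least $3p_0/4$. ∎

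**Proof of Theorem 2(ii).** The preceding bound applies to these kernels too. It remains to prove that
$$\mathbb Er_t\ge c_{d'}B^{-2/d}(\omega/B)^{(2\nu-2)/(2\nu+d')}\qquad\text{whenever }0<d'\le d,\ d'<2 .$$
One then takes $d'=1$ if $d=1$, and $d'$ close to 2 otherwise.

Let $h\le1$. In (7), take $\gamma=\omega$, and let $\psi$ be a rescaled bump supported within distance $h$ of $x$, with $\partial_z\psi(x)=1$ and $\|\psi\|_\infty\le Ch$. By (F3), $\|\psi\|_k^2\le Ch^{2-2\nu}$. Hence $x$ is $v$-uncertain for $v=ch^{2\nu-2}$ whenever
$$W(x):=\sum_{s<t}\sum_b(1-\omega)^{t-s}\mathbf 1\{|x_{s,b}-x|\le h\}\le h^{-2\nu}.$$
The corresponding $\vartheta$ is at most $h$. On $\mathcal E$, every $x$ with $|\nabla f_t(x)|\le\vartheta$ has
$$W(x)\le W^*:=\sum_{s<t}\sum_b(1-\omega)^{t-s}\mathbf 1\{|\nabla f_t(x_{s,b})|\le(M+1)h\}.$$

Given $f_s$ and $x_{s,b}$, the vector $\nabla f_t(x_{s,b})$ is Gaussian with covariance at least $c\min(1,\omega(t-s))I$. Using $\min(1,a^d)\le a^{d'}$, we obtain
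$$\mathbb EW^*\le CBh^{d'}\sum_{i\ge1}\exp(-\omega i)\big(1+(\omega i)^{-d'/2}\big)\le C_{d'}h^{d'}B/\omega .$$
Choose $h$ to be a small multiple of $(\omega/B)^{1/(2\nu+d')}$. Markov's inequality gives $\mathbb P(W^*>h^{-2\nu})\le p_0/4$.

Together with (6), this shows that with probability at least $p_0/2$, the event $\mathcal E$ holds and every query has gradient norm above $\vartheta$. In that case $r_t\ge cB^{-2/d}h^{2\nu-2}$. ∎

### A.4 Convergence Analysis for Matérn Kernels

Fix an integer $J\ge2$ and a non-integer $\nu'\in(\max(2,\nu-1/J),\nu)$. Put
$$n=B/\omega,\qquad v=\omega+n^{-\alpha},\qquad\lambda=n^{-1/J},\qquad h_j=\lambda^j,\qquad w_j=\lambda^{-2\nu-4}h_j .$$
In this section, constants may also depend on $J$. We write $a\preceq b$ if $a\le C\lambda^{-C'}b$, where $C'$ depends only on $d$ and $\nu$. We will prove that
$$\mathbb Er_t\preceq B^{-2/d}v\qquad\text{for }t>2J/\omega .$$
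Since $\lambda^{-C'}=n^{C'/J}$, Theorem 2(i) follows by taking $J$ large.

We always have $\mathbb Er_t\le C$ and $B^{-2/d}v\ge n^{-3}$. So we may assume that $n$ is large, and hence that $\lambda$ is below any given constant. By Cauchy–Schwarz, we may also discard events of probability $O(n^{-6})$.

Let $\Pi$ be the projection onto $\mathcal D$. Define the near-critical sets by
$$G_f(x)=|x-\Pi(x+\nabla f(x))|,\qquad\mathcal C_u(f)=\{x\in\mathcal D:G_f(x)\le u\}.$$
They contain all maximizers of $f$, and
$$|G_f(x)-G_{f'}(y)|\le2|x-y|+|\nabla f(x)-\nabla f'(y)| . \tag{8}$$
Put $M_j(f)=\max(1,|\mathcal C_{3w_j}(f)|/h_j^d)$. We first establish two properties of the prior.

**Lemma 8.** *For $f\sim GP(0,k)$, $0\le j\le J$ and $u\ge1/n$,*
$$\mathbb E\big(M_j(f)\min(\rho_u(f),h_j)\big)\preceq u .$$

*Proof.* For $j=0$ this is Lemma 3. Let $j\ge1$, $h=h_j$ and $w=w_j$. Let $N(f)$ be the least number of balls of radius $w$ that cover $\mathcal C_{4w}(f)$. Then $M_j\preceq N$, and both are at most $Cn^d$.

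*Step 1: $\mathbb EN^2\preceq1$.* If $w>1$, then $N\le C$. Otherwise, by (F1), we may work on the event $[f]_1\le1/\lambda$. Call a lattice point $z\in w\mathbb Z^d$ *marked* if
$$|z|\le C/\lambda\qquad\text{and}\qquad|\Pi z+\nabla f(\Pi z)-z|\le Cw/\lambda.$$
If $x\in\mathcal C_{4w}(f)$, then a lattice point $z$ nearest to $x+\nabla f(x)$ satisfies $|\Pi z-x|\le Cw$ and is marked. So $N$ is at most $C$ times the number of marked points.

Two marked points satisfy $|z-z'|\preceq|\Pi z-\Pi z'|+w$. By (F2) and (F3), $\nabla f(x)$ has the law of $\nabla\tilde f(x)+\xi+\Xi x$ with independent terms, where $\xi$ is a nondegenerate Gaussian vector and $\Xi$ is a nondegenerate symmetric Gaussian matrix. The difference $\nabla f(\Pi z)-\nabla f(\Pi z')$ does not involve $\xi$, and its covariance is at least $c|\Pi z-\Pi z'|^2I$. Integrating first over $\xi$,
$$\mathbb P(z,z'\text{ marked},\ [f]_1\le1/\lambda)\preceq w^d\Big(\frac w{|z-z'|+w}\Big)^d .$$
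The sum over all pairs is $\preceq\log n\preceq1$. This proves Step 1, and also the lemma for $u\ge h$.

*Step 2: $u<h$.* Fix $i\le i_0$, and use $\tilde f,\xi,X,a_0$ from Lemma 3. Write
$$f^a=\tilde f+a\psi_i,\qquad D(a)=\min\big(X(a+a_0)-X(a-a_0),\,h\big).$$
By (3), it suffices to bound $\mathbb E(M_j(f^\xi)D(\xi))$.

Let $I$ be an interval of length $h$, and let $b\in I$. For $|a-b|\le Ch$, (8) gives $\mathcal C_{3w}(f^a)\subset\mathcal C_{4w}(f^b)$. Hence $M_j(f^a)\preceq N(f^b)$, and $X(a)$ lies in a fixed union of $N(f^b)$ intervals of length $Cw$.

Let $Y$ be the $h$-neighborhood of this union. For $a\in I$,
$$D(a)\le|Y\cap(X(a-a_0),X(a+a_0))|.$$
Since $X$ is monotone, each number belongs to this open interval only for a set of $a$ of length at most $2a_0$. Therefore
$$\int_IM_j(f^a)D(a)\,da\preceq N(f^b)\,a_0|Y|\preceq uh\,N(f^b)^2 .$$
Averaging over $b\in I$ bounds the left side by $\preceq u\int_IN(f^b)^2db$.

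Partition $\mathbb R$ into such intervals. Since $h\le\lambda$, the normal density varies by a bounded factor on each one that meets $[-1/\lambda,1/\lambda]$. These intervals contribute $\preceq u\,\mathbb EN^2\preceq u$. The others contribute at most $Cn^d\,\mathbb P(|\xi|>1/\lambda)\le u$. ∎

**Lemma 9.** *Let $f\sim GP(0,k)$. With probability at least $1-n^{-6}$, for every $0\le j\le J$, the set $S_u(f)$ with $u=\lambda^{d+2}h_j^{\nu-1}$ meets at most $C$ closed grid cubes of side $h_j$.*

*Proof.* Put $m=(d+7)J+1$. For $1\le i\le J$, consider $m$ pairwise disjoint closed grid cubes of side $h_i$ that meet $\mathcal D$ and lie within distance $Ch_{i-1}$ of one another. Call them a *tie* if the maxima of $f$ over their intersections with $\mathcal D$ differ by at most $C\lambda^{d+1}h_i^\nu$.

For each cube, choose a bump equal to 1 on it and 0 on the others, and apply (F2) and (F3). Given $\tilde f$, the $m$ maxima are independent Gaussians with standard deviation at least $ch_i^\nu$. So a given family is a tie with probability at most $C\lambda^{(d+1)(m-1)}$. There are at most $Cn^d\lambda^{-d(m-1)}$ families. The probability of any tie is thus at most $Cn^d\lambda^{m-1}=Cn^{-7}$.

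Suppose there is no tie, and let $1\le i\le j$. If two cubes of side $h_i$ meet $S_u(f)$ and lie within distance $Ch_{i-1}$, their maxima differ by at most $Cuh_{i-1}\le C\lambda^{d+1}h_i^\nu$. Any $2^dm$ grid cubes include $m$ disjoint ones. Hence the part of $S_u(f)$ in a cube of side $h_{i-1}$ meets fewer than $2^dm$ cubes of side $h_i$. Iterating over $i$ gives the bound $C(2^dm)^J$. ∎

**The algorithm.** We treat $d\ge2$ first, and give the changes for $d=1$ at the end. Let $K$ be the least $j\ge0$ with $h_j^{2\nu-2}<v$, so that $K\le J$. For $j<K$, put
$$\phi_j=\min(h_j^2,\ vh_j^{2-2\nu}),\qquad\tau_j=\lceil\phi_j/\omega\rceil .$$
Then $\phi_j\ge v\ge\omega$, and
$$\omega\tau_j\le2\phi_j,\qquad n\phi_jh_j^2v\ge1 . \tag{9}$$
The second inequality follows from $nv^2\ge1$ and $nvh_j^4\ge nv^{(\nu+1)/(\nu-1)}\ge1$. These two conditions are where the value of $\alpha$ is used.

> **Algorithm 2 (localized Explore-and-Hedge).** In round $s$:
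>
> 1. **Estimate.** Put $N_{s,K}=1$. For $j<K$, put
> $$N_{s,j}=\max\Big(1,\ \max_{s-\tau_j\le s'<s}|A_{s',j}|/h_j^d\Big),\qquad\hat f_{s,j}=\sum_{i\le j}\hat Q_{s,i}.$$
> Let $\kappa_s\le K$ be the least $j$ with $h_j^{2\nu-2}<v\max_{i\le j}N_{s,i}$.
> 2. **Localize.** Set $A_{s,0}=A_{s,1}=\mathcal D$. If $j<\kappa_s$, set $A_{s,j+2}=A_{s,j+1}\cap\mathcal C_{w_{j+2}}(\hat f_{s,j})$. Otherwise set $A_{s,j+2}=A_{s,j+1}$. Replace any set of volume zero by $\mathcal D$.
> 3. **Explore.** Each explorer picks $j<K$ uniformly, and then samples uniformly from $A_{s,j}$.
> 4. **Hedge.** Write $\kappa=\kappa_s$, $A=A_{s,\kappa}$ and $\hat f=\hat f_{s,\kappa-1}$. Let $u_j=\sqrt{vN_{s,j}}$ for $j<\kappa$, and $u_\kappa=h_\kappa^{\nu-1}$. Put
> $$\Psi(r)=\lambda^{-\nu-4}\max_{j\le\kappa}u_j\min(r,h_j),\qquad\bar u=2\lambda^{-2\nu-3}u_\kappa,$$
> $$\mathcal K=\{x\in A:\hat f(y)-\hat f(x)\le\Psi(|x-y|)\ \ \forall y\in A\}.$$
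> Cut $\mathcal K$ into its $m$ nonempty intersections with closed grid cubes of side $h_\kappa$. If $m\le B_1$, run Hedge on each piece with estimate $\hat f$, error level $\bar u$ and $\lfloor B_1/m\rfloor$ agents. Otherwise put the hedgers anywhere in $\mathcal K$.

Empty sums are zero, and early windows are truncated at round 1. If $K=0$, the explorers are placed arbitrarily.

**The good event.** Fix $t>2J/\omega$. For $j\le K$, let $I_j$ be the set of rounds from $t-\sum_{j\le i<K}\tau_i$ to $t$. If $s\in I_{j+1}$, its level-$j$ window lies in $I_j$. Also, $\omega|s-s'|\le4h_j^2$ for $s,s'\in I_j$.

With probability $1-O(n^{-6})$, the conclusion of Lemma 9 holds for $f_t$, and
$$\|f_s\|_{C^{\nu'}}\le\lambda^{-1},\qquad\|f_s-f_{s'}\|_{C^{\nu'}}\le\lambda^{-1}\sqrt{\omega|s-s'|}\qquad(s,s'\in I_0), \tag{10}$$
$$[\hat Q_{s,j}-\bar Q_{s,j}]_{h_j}\le\lambda^{-2}h_j\sqrt{vN_{s,j}}\qquad(s\in I_{j+1},\ j<\kappa_s). \tag{11}$$

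Here (10) follows from (F1). For (11), fix a power of two $N\in[1,2/v]$. In (2), replace each set of volume greater than $Nh_j^d$ by the empty set, which changes nothing when $N_{s,j}\le N$. Lemma 5 then applies with $V=KNh_j^d$, and (9) gives $\zeta\le CNvh_j^2\le C$. Markov's inequality with $p=(d+9)J$, and a union bound over the $O(n\log n)$ triples $(s,j,N)$, give (11).

We work on this event from now on. By (8) and (10),
$$|G_{f_s}(x)-G_{f_{s'}}(y)|\le C\lambda^{-2}h_j\le w_j/8\qquad(s,s'\in I_j,\ |x-y|\le Ch_j/\lambda). \tag{12}$$
Put $\Gamma=\lambda^{-\nu-3}$. Since $(h_j/\lambda)^{\nu'}\le\lambda^{-\nu-1}h_j^\nu$ for $j\le J$, (4) and (10) give
$$[f_s-P_{h_{j-1}}f_s]_{h_j}\le\Gamma h_j^\nu\qquad(s\in I_0,\ 0\le j\le K). \tag{13}$$

**Lemma 10.** *On the good event, the following hold.*

*(a) For $j\le K$ and $s\in I_j$, we have $\mathcal C_{w_j/2}(f_s)\subset A_{s,j}$. If also $j\le\kappa_s+1$, then $A_{s,j}\subset\mathcal C_{2w_j}(f_s)$.*

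*(b) For $s\in I_{j+1}$, $j<\kappa_s$, $|a|\le2$ and $x\in\mathcal C_{w_j/4}(f_s)$,*
$$|\partial^a(\hat Q_{s,j}-Q_jf_s)(x)|\le\Gamma h_j^{1-|a|}\sqrt{vN_{s,j}} .$$

*Proof.* We use induction on $j$. Statement (a) holds for $j=0,1$, because $G_f\le\operatorname{diam}\mathcal D\le w_1$.

Assume (a) at level $j$, and take $s,x$ as in (b). By (12), the support of $\partial_x^aQ_j(x,\cdot)$ lies in $A_{s',j}$ for every $s'$ in the window. So $\partial^a\bar Q_{s,j}(x)=\partial^aQ_j\bar f(x)$, where $\bar f$ is the average of $f_{s'}$ over the window. By (4), (9) and (10),
$$[Q_j(\bar f-f_s)]_{h_j}\le C\lambda^{-\nu-2}h_j^\nu\sqrt{\phi_j}\le C\lambda^{-\nu-2}h_j\sqrt v .$$
Adding (11) proves (b) at level $j$.

Now consider (a) at level $j+2$, given (a) at level $j+1$ and (b) up to level $j$. It is immediate if $j\ge\kappa_s$. Otherwise $vN_{s,i}\le h_j^{2\nu-2}$ for all $i\le j$. By (b) and (13), on $\mathcal C_{w_j/4}(f_s)$ we have
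$$|\nabla(\hat f_{s,j}-f_s)|\le C\Gamma h_j^{\nu-1}\le C\Gamma h_j\le w_{j+2}/2 .$$
Moreover,
$$\mathcal C_{w_{j+2}/2}(f_s)\subset A_{s,j+1}\subset\mathcal C_{2w_{j+1}}(f_s)\subset\mathcal C_{w_j/4}(f_s).$$
Both inclusions in (a) now follow from (8). The new set contains a relative neighborhood of a maximizer, so it has positive volume and is not replaced. ∎

**Proof of Theorem 2(i).** Write $f=f_t$, let $x^*$ be a maximizer, and use the notation of step 4 of Algorithm 2 in round $t$.

*Step 1: the error on $A$.* By Lemma 10, $\mathcal C_{w_\kappa/2}(f)\subset A\subset\mathcal C_{2w_\kappa}(f)$. Split $e=f-\hat f$ into
$$e_j=Q_jf-\hat Q_{t,j}\quad(j<\kappa),\qquad e_\kappa=f-P_{h_{\kappa-1}}f.$$
By Lemma 10, (12) and (13), we have $|\partial^ae_j|\le\Gamma u_jh_j^{1-|a|}$ for $|a|\le2$ at all points of $\mathcal D$ within $h_j$ of $A$.

Let $x,y\in A$. Use Taylor's theorem for $e_j$ when $|x-y|\le h_j$, and the bounds at the two endpoints otherwise. The definition of $\kappa$ gives $u_j\le\lambda^{1-\nu}u_\kappa$. Summing over $j$, we obtain
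$$|e(x)-e(y)|\le\Psi(|x-y|)\le\tfrac12\bar u|x-y|,\qquad|\nabla e(x)|\le\bar u,$$
$$|e(y)-e(x)-\langle\nabla e(x),y-x\rangle|\le\frac{\bar u}{\sqrt d\,h_\kappa}|x-y|^2 . \tag{14}$$
In particular, $x^*\in\mathcal K$, and
$$f(y)-f(x)\le2\Psi(|x-y|)\le\bar u|x-y|\qquad(x\in\mathcal K,\ y\in A). \tag{15}$$

*Step 2: there are few pieces.* Fix $x\in\mathcal K$, and let $y$ maximize $f(y)-\bar u|y-x|$ over $\mathcal D$. If $y\ne x$, the first-order optimality condition gives $G_f(y)\le\bar u\le w_\kappa/2$, so $y\in A$. By (15), the maximum equals $f(x)$. Hence $\mathcal K\subset S_{\bar u}(f)$.

Let $j_1=\lceil2\nu\rceil+d+6$. If $\kappa\ge j_1$, then $\bar u\le\lambda^{d+2}h_{\kappa-j_1}^{\nu-1}$, and Lemma 9 gives $m\le C\lambda^{-dj_1}$. If $\kappa<j_1$, the same bound follows by counting all cubes. Thus $m\preceq1$.

Let $\delta=\max_{x\in\mathcal K}|x-x^*|$. If $m\le B_1$, then (14) lets us apply Lemma 4 to a piece containing $x^*$. This gives
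$$r_t\le C\bar u\min(\delta,h_\kappa)(m/B)^{2/d}.$$
If $m>B_1$, then $B\preceq1$, and (15) gives $r_t\le2\Psi(\delta)$. In both cases,
$$r_t\preceq B^{-2/d}\,\Psi(\delta). \tag{16}$$

*Step 3: bounding $\Psi$ in terms of $f$ alone.* Write $M_j=M_j(f)$. Let $j^*\le K$ be the least $j$ with $h_j^{2\nu-2}<v\max_{i\le j}M_i$. We claim that
$$N_{s,j}\le M_j\quad\text{and}\quad j<\kappa_s\qquad\text{for }j<j^*,\ s\in I_{j+1}.$$
By induction on $j$, we have $\kappa_{s'}\ge j$ for $s'\in I_j$. Lemma 10(a) and (12) then give $A_{s',j}\subset\mathcal C_{2w_j}(f_{s'})\subset\mathcal C_{3w_j}(f)$, so $N_{s,j}\le M_j$. Together with the earlier levels and $j<j^*$, this gives $j<\kappa_s$ and proves the claim.

Thus $u_j\le\sqrt{vM_j}$ for $j<j^*$. For $j^*\le j\le\kappa$, there is an $i\le j^*$ with $u_j\le h_{j^*}^{\nu-1}<\sqrt{vM_i}$, and $h_j\le h_i$. Consequently, for some $j\le K$,
$$2\Psi(\delta)\le U_j\min(\delta,h_j),\qquad U_j=2\lambda^{-\nu-4}\sqrt{vM_j}.$$
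Apply (15) to $y=x^*$ and a point $x\in\mathcal K$ at distance $\delta$ from it. This shows that $\delta\le\rho_{U_j}(f)$. By (16),
$$r_t\preceq B^{-2/d}\sum_{j\le K}\sqrt{vM_j}\,\min(\rho_{U_j}(f),h_j). \tag{17}$$

*Step 4: expectations.* Split the $j$th term of (17) according to the $O(\log n)$ events $2^{i-1}<M_j\le2^i$, $i\ge0$. On such an event,
$$\sqrt{M_j}\le2^{1-i/2}M_j,\qquad U_j\le u:=2\lambda^{-\nu-4}\sqrt{2^iv}.$$
By Lemma 8, the event contributes $\preceq\sqrt v\,2^{-i/2}u\preceq v$ to the expectation of that term. Summing over $i$ and $j$ gives $\mathbb Er_t\preceq B^{-2/d}v$.

*The case $d=1$.* Here Algorithm 2 omits localization. It takes $A_{s,j}=\mathcal D$, $N_{s,j}=1$ and $\phi_j=vh_j^{2-2\nu}$, so that $\kappa_s=K$. For $j<K$, the value of $\alpha$ gives
$$n\phi_jh_j^3v=nv^2h_j^{5-2\nu}\ge n\min\big(v^2,\ v^{(2\nu+1)/(2\nu-2)}\big)\ge1 .$$
Hence Lemma 5, with $V=|\mathcal D|$, again has $\zeta\le Cvh_j^2$, and (11) holds.

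Since $\bar Q_{s,j}=Q_j\bar f$ everywhere, the bound in Lemma 10(b) holds on all of $\mathcal D$, and neither (12) nor Lemma 10(a) is needed. Steps 1 and 2 apply with $A=\mathcal D$. All $u_j$ are at most $\sqrt v$, so (17) holds with $M_j$ replaced by 1. Lemma 3 then gives $\mathbb Er_t\preceq B^{-2}v$. ∎
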